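\documentclass[aps,twocolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bo}{{\boldsymbol{0}}}
\providecommand{\Tr}{}
\renewcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wone}{\mathcal{W}_1}
\newcommand{\dtr}{d_{\mathrm{tr}}}

\begin{document}

\title{An Elementary Proof that Latent-Conditioned Quantum Circuits
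Approximate Every Distribution over Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An ensemble of quantum states can be generated by feeding classical noise
to neural networks that set the angles of a quantum circuit. Tran, Chinzei,
Endo, and Oshima showed that these latent-conditioned parameterized quantum
circuits (LPQCs) approximate every probability measure on density operators
in the $1$-Wasserstein distance. We give a short, self-contained proof of
their theorem. Its quantum part uses one fact twice: CNOT gates fix the
all-zero state. This fact lets us collect all the amplitude of a state on
the all-zero string, and it lets us switch between circuits placed in
series. Two $\tanh$ neurons per angle operate the switch, and bounded
convergence finishes the proof. No Hamiltonian smoothing, Trotterization, or
unitary synthesis is needed, and the prior density need not be positive or
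continuous.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum data often come as a distribution over states, for example the
ground states of a disordered Hamiltonian or the encodings of a molecular
dataset. A generative model for such data must reproduce the whole
distribution, which its average density matrix does not determine. The first
theoretical question about such a model is therefore which distributions it
can express.

Tran, Chinzei, Endo, and Oshima~\cite{tran:lpqc} answered this question for
latent-conditioned parameterized quantum circuits (LPQCs), in which
classical neural networks (NNs) turn a random latent vector into gate
angles: every distribution can be approximated. Their proof encodes a finite
list of target states in a piecewise-constant Hamiltonian, mollifies it, and
compiles the resulting continuous family of unitaries uniformly in operator
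norm.

We show that the theorem follows without this family of unitaries. It is
enough to reach finitely many states, approximately, with one gate layout.
The networks can then pass between the corresponding angle vectors so
quickly that the output of the circuit along the way does not matter.

\section{Preliminaries}\label{sec:prelim}

Let $\cH_S$ and $\cH_A$ be the Hilbert spaces of $n\ge1$ data qubits and $m$
ancillas, and put $k=n+m$. We equip the set $\cD(\cH_S)$ of density
operators with the trace distance
$\dtr(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1\le1$. For Borel probability
measures $Q,P$ on this set,
\begin{equation}
  \wone(Q,P):=\inf\,\mathbb{E}\,\dtr(\rho,\sigma),
\end{equation}
where the infimum runs over all random pairs with $\rho\sim Q$ and
$\sigma\sim P$.

\emph{Circuits.---}
As in the proof in Ref.~\cite{tran:lpqc}, the available gates include
$R_y(\vartheta)=e^{-i\vartheta Y/2}$ and $R_z(\vartheta)=e^{-i\vartheta Z/2}$
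on each qubit, and $\mathrm{CNOT}_{j,j+1}$ on neighboring qubits.
(Appendix~\ref{appx:gates} treats other universal gate sets.) A
\emph{layout} $U$ is a finite sequence of these gates with the angles left
free. Choosing the angles $\bth$ gives a \emph{circuit} $U(\bth)$. With
$\ket{\bo}=\ket{0^k}$, its output
\begin{equation}
  \Phi(\bth):=\Tr_{\cH_A}\bigl[U(\bth)\ket{\bo}\bra{\bo}U(\bth)^\dagger\bigr]
\end{equation}
is a continuous function of $\bth$.

\emph{The generative model.---}
An LPQC consists of a layout and NNs, with weights $\bw$, that compute the
angles $\bth(\bz)$ from a latent vector $\bz\in\cZ\subset\mathbb{R}^d$. We
write $(r,\rho_\bw)$ for the law of $\rho_\bw(\bz):=\Phi(\bth(\bz))$ when
$\bz$ has density $r$. The activation may be $\tanh$ or, as assumed in
Ref.~\cite{tran:lpqc}, any function whose networks uniformly approximate
continuous functions on compact sets. Every bounded, nonconstant, continuous
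activation has this property~\cite{hornik}.

\emph{Ancillas.---}
Let $\cD_m$ be the image of the unit sphere of $\cH_S\otimes\cH_A$ under
$\ket{\psi}\mapsto\Tr_{\cH_A}\ket{\psi}\bra{\psi}$. It is compact and
consists of the states of rank at most $2^m$. We take $m$ large enough that
\begin{equation}\label{eq:anc}
  Q(\cD_m)=1,
\end{equation}
which holds for every $Q$ once $m\ge n$. Reference~\cite{tran:lpqc} uses
this convention implicitly when it chooses purifications. It is also
necessary: every output lies in $\cD_m$, so the error is at least
$\mathbb{E}_{\rho\sim Q}\,\dtr(\rho,\cD_m)$, which is positive if
Eq.~\eqref{eq:anc} fails.

\section{Universal Approximation Theorem (UAT) for Distributions of States}
\label{sec:uat}

The following statement is Theorem~1 of Ref.~\cite{tran:lpqc}, without the
assumption that $r$ is positive and continuous, and with an added claim
about $\tanh$ networks.

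\begin{theorem}[Universality of LPQCs]\label{thm:main}
For every probability measure $Q$ on $\cD(\cH_S)$, every probability density
$r$ on a compact set $\cZ\subset\mathbb{R}^d$, and every $\varepsilon>0$,
there are a layout and NN weights $\bw$ with
\begin{equation}
  \wone\bigl(Q,(r,\rho_\bw)\bigr)\le\varepsilon .
\end{equation}
For the $\tanh$ activation, two hidden neurons per angle suffice and $\cZ$
need not be compact.
\end{theorem}

\begin{proof}[Proof sketch]
There are three steps.
\begin{enumerate}
\item \emph{One state} (Sec.~\ref{sec:one}): any amplitude can be merged
into that of $\ket{\bo}$, so circuits bring any state close to $\ket{\bo}$.
\item \emph{Finitely many states} (Sec.~\ref{sec:many}): we place one block
per state in series, and select a block by setting all other angles to zero.
\item \emph{A distribution} (Sec.~\ref{sec:proof}): steep sigmoids of one
latent coordinate select each block with the required probability.\qedhere
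\end{enumerate}
\end{proof}

\subsection{Preparing One State}\label{sec:one}

\begin{lemma}[Amplitude merging]\label{lem:one}
For every unit vector $\ket{\psi}$ and every $\delta>0$, some circuit $W$
satisfies $\norm{W\ket{\bo}-\ket{\psi}}<\delta$.
\end{lemma}

\begin{proof}
Let $\cO$ be the closure of $\{V\ket{\psi}:V\text{ a circuit}\}$. It is
compact, and every gate maps it into itself. The inverse of a circuit is a
circuit, so it suffices to show that $\ket{\bo}\in\cO$.

Choose $\ket{\phi}=\sum_x\phi_x\ket{x}\in\cO$ with $|\phi_\bo|$ maximal, and
suppose that $\phi_x\ne0$ for some string $x\ne\bo$. Let $p$ be the position
of the first $1$ in $x$. Gates $\mathrm{CNOT}_{j,j+1}$ can set all later
bits of $x$ to $1$, from left to right, and then clear them, from right to
left. These gates permute the basis and fix $\ket{\bo}$, so after applying
them to $\ket{\phi}$ we may assume that $x$ has its only $1$ at $p$. Now an
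$R_z$ on qubit $p$ aligns the phases of $\phi_\bo$ and $\phi_x$, and an
$R_y$ on that qubit raises $|\phi_\bo|$ to
$(|\phi_\bo|^2+|\phi_x|^2)^{1/2}$. This contradicts maximality. Hence
$\ket{\phi}$ equals $\ket{\bo}$ up to a phase, which one more $R_z$ removes.
\end{proof}

\subsection{Switching between States}\label{sec:many}

\begin{lemma}[Common layout]\label{lem:many}
For all unit vectors $\ket{\psi_1},\dots,\ket{\psi_N}$ and every $\delta>0$,
there are a layout $U$ and angle vectors $\bth_1,\dots,\bth_N$ with disjoint
supports such that $\norm{U(\bth_i)\ket{\bo}-\ket{\psi_i}}<\delta$ for all
$i$.
\end{lemma}

\begin{proof}
For $i=1,\dots,N$ in turn, put $P_i=W_1(\bo)\cdots W_{i-1}(\bo)$, with
$P_1=I$, and use Lemma~\ref{lem:one} to choose a layout $W_i$ and angles
$\ba_i$ such that
\begin{equation}
  \norm{W_i(\ba_i)\ket{\bo}-P_i^\dagger\ket{\psi_i}}<\delta .
\end{equation}
Let $U=W_1\cdots W_N$, and let $\bth_i$ equal $\ba_i$ on block $i$ and zero
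elsewhere. The blocks $j>i$ act first. At zero angles they are products of
CNOTs, so they fix $\ket{\bo}$. Thus
$U(\bth_i)\ket{\bo}=P_iW_i(\ba_i)\ket{\bo}$, which is within $\delta$ of
$\ket{\psi_i}$.
\end{proof}

\subsection{Proof of the UAT}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) Cells.}
Cover the compact set $\cD_m$ by finitely many balls of radius
$\varepsilon/2$ with centers $\rho_i\in\cD_m$. Remove from each ball the
earlier ones, and discard the pieces of $Q$-measure zero. This leaves
disjoint Borel sets $C_1,\dots,C_N$ whose masses $q_i=Q(C_i)>0$ sum to $1$.
Apply Lemma~\ref{lem:many} to purifications of their centers. A reduced
state depends continuously on its purification, so for small $\delta$ we get
$\dtr(\rho_i,\Phi(\bth_i))<\varepsilon/2$ for all $i$. Hence
\begin{equation}\label{eq:cell}
  \dtr\bigl(\rho,\Phi(\bth_i)\bigr)<\varepsilon
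  \qquad\text{for all }\rho\in C_i .
\end{equation}

\textbf{(ii) Networks.}
Since $\bz$ has a density, its first coordinate $z_1$ has a continuous
distribution function. We can therefore choose
$-\infty=s_0<s_1<\dots<s_N=\infty$ with $\Pr(s_{i-1}<z_1<s_i)=q_i$. Almost
surely, $z_1$ lies in one of these intervals; call its index $J$. For $t>0$
define
\begin{equation}\label{eq:net}
  f_t(\bz)=\sum_{i=1}^N\frac{\bth_i}{2}
  \bigl[\tanh t(z_1-s_{i-1})-\tanh t(z_1-s_i)\bigr],
\end{equation}
where the constants $\tanh(\pm\infty)=\pm1$ go into the output bias. The
$\bth_i$ have disjoint supports, so each coordinate of $f_t$ is a $\tanh$
network with at most two hidden neurons. As $t\to\infty$, the bracket tends
to $2$ for $i=J$ and to $0$ otherwise. Thus $f_t(\bz)\to\bth_J$ almost
surely.

\textbf{(iii) Coupling.}
Given $\bz$, draw $\rho$ from $Q(\,\cdot\mid C_J)$. The law of $\rho$ is
$\sum_iq_i\,Q(\,\cdot\mid C_i)=Q$, so $(\rho,\Phi(f_t(\bz)))$ is a coupling
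of the target and the model. Continuity of $\Phi$, bounded convergence, and
Eq.~\eqref{eq:cell} give
\begin{equation}\label{eq:limit}
  \lim_{t\to\infty}\mathbb{E}\,\dtr\bigl(\rho,\Phi(f_t(\bz))\bigr)
  =\mathbb{E}\,\dtr\bigl(\rho,\Phi(\bth_J)\bigr)<\varepsilon .
\end{equation}
Fix $t$ for which the cost of this coupling is below $\varepsilon$. This
proves the theorem for $\tanh$, without using compactness of $\cZ$.

For any other admissible activation, take networks $g_j$ that converge
uniformly to the continuous function $f_t$ on the compact set $\cZ$. By
bounded convergence again, the cost is still below $\varepsilon$ when $f_t$
is replaced by $g_j$ with $j$ large.
\end{proof}

\section{Related Works and Discussion}\label{sec:discussion}

The model and the theorem are due to Ref.~\cite{tran:lpqc}, which contains
the only earlier proof we know. We keep two of its ideas: covering the state
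space by small cells, as in the same authors' work on projected
ensembles~\cite{tran:mpe}, and matching the cell masses with slabs in one
latent coordinate. From there, their proof uses Hermitian logarithms,
mollification, a Pauli expansion, a Trotter error bound, Clifford
compilation, the classical approximation theorem for NNs, a Lipschitz
estimate for circuits, and the Fuchs--van de Graaf and Jensen inequalities.
Lemmas~\ref{lem:one} and~\ref{lem:many} and
Eqs.~\eqref{eq:net} and~\eqref{eq:limit} replace all of these. For $\tanh$,
we assume no approximation theorem for NNs and do not even assume that the
gates are universal. The longer route does establish an intermediate result
of independent interest, the uniform approximation of continuous unitary
families $e^{iH(\bz)}$, which we neither use nor reprove.

The classical step follows a known pattern. Steep sigmoids have served as
indicators of half-spaces at least since Cybenko~\cite{cybenko}. Yang, Li,
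and Wang~\cite{yang} approximate a discrete measure on Euclidean space in
Wasserstein distance by a ReLU network of one variable that rests at each
atom and moves quickly to the next; see also Ref.~\cite{perekrestenko}.
Equation~\eqref{eq:net} is a $\tanh$ version of their path, drawn in the
space of angles.

The conclusion of Lemma~\ref{lem:one} is also well known, in the stronger
form of exact state preparation~\cite{mottonen,shende}, and we do not claim
its basic move as new. Gleinig and Hoefler~\cite{gleinig} prepare sparse
states by making two strings adjacent with CNOTs and merging their
amplitudes with a controlled rotation. We also recall repeated merging into
$\ket{\bo}$ from a synthesis method called iterated sparse approximation,
for which we cannot give a verified reference. In our proof the rotation
needs no controls, because the extremal argument tracks a single amplitude
and ignores what happens to the others. Our contribution is the observation
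that this weak form of state preparation, together with the switch of
Lemma~\ref{lem:many}, is all the quantum input the theorem requires.

Heavier synthesis results give more. M\"ott\"onen
\emph{et al.}~\cite{mottonen} decompose uniformly controlled rotations to
obtain one layout of rotations and CNOTs that prepares every $k$-qubit pure
state up to a phase. Its CNOTs can be made nearest-neighbor by iterating
$\mathrm{CNOT}_{p,q}=(\mathrm{CNOT}_{p,q-1}\mathrm{CNOT}_{q-1,q})^2$ for
$q>p+1$. Using this layout in place of Lemma~\ref{lem:many} makes the
circuit independent of $Q$ and $\varepsilon$, and Eq.~\eqref{eq:net} is then
one network with $N-1$ shared hidden neurons. Like the original theorem,
both versions are statements about expressivity and make no claim of
efficiency or trainability.

\appendix

\section{Arbitrary Universal Gate Sets}\label{appx:gates}

Reference~\cite{tran:lpqc} proves its theorem for gate sets containing
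$R_y$, $R_z$, and CNOT, but defines LPQCs for any universal gate set. The
theorem holds in that generality too. The main text does not depend on this
appendix.

Let a gate be a continuous unitary-valued function of finitely many angles,
possibly none. Call a gate set universal if its circuits are dense in
$G=\mathrm{PU}(2^k)$, the unitary group modulo phases. Some gate must be
nonconstant in $G$, since otherwise the output cannot depend on $\bz$. We
use the standard fact that the compact group $G$ is simple, in an argument
modeled on the Maurer--Rhodes theorem for finite simple
groups~\cite{maurer}.

\begin{proposition}[Other gate sets]
Theorem~\ref{thm:main}, apart from the count of two neurons per angle, holds
for every universal gate set containing a gate $g$ that is nonconstant in
$G$.
\end{proposition}

\begin{proof}
Let $H\subseteq G^N$ be the closure of the set of tuples
$(U(\bth_1),\dots,U(\bth_N))$, taken over all layouts $U$ and all angle
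vectors. Concatenating layouts shows that $H$ is closed under products. In a
compact group the inverse of an element is a limit of its positive powers,
so $H$ is a subgroup. By universality it contains every constant tuple.
Conjugating by these shows that
\begin{equation*}
  H_i:=\{u\in G:(1,\dots,1,u,1,\dots,1)\in H\},
\end{equation*}
with $u$ in position $i$, is a normal subgroup of $G$. Choose $\ba,\bb$ with
$g(\ba)\ne g(\bb)$ in $G$. The one-gate layout $g$ gives the tuple with
$g(\ba)$ in position $i$ and $g(\bb)$ elsewhere. Dividing by the constant
tuple $g(\bb)$ gives $1\ne g(\ba)g(\bb)^{-1}\in H_i$. By simplicity $H_i=G$
for every $i$, and so $H=G^N$.

One layout therefore approximates any $N$ given unitaries up to phases, and
in particular unitaries that send $\ket{\bo}$ to
$\ket{\psi_1},\dots,\ket{\psi_N}$. Since $\Phi$ does not see phases, this
replaces Lemma~\ref{lem:many} in Sec.~\ref{sec:proof}, where disjointness of
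the supports was used only to count neurons.
\end{proof}

\end{document}
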